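# Optimal Compact Supports for Matérn Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many compactly supported kernels share their native space with a Matérn kernel. This paper determines how close the two norms can be when the range is prescribed. The answer depends on the smoothness $\nu$, the dimension $d$ and the hole effect index $k$ only through $\alpha=\nu+\frac d2+k$, and it changes abruptly when the range equals $2\alpha$ Matérn scale units. Below this threshold, every kernel, stationary or not, distorts the norm by an exponentially large factor. Above it, the two norms can be made exponentially close. We obtain exact asymptotics on both sides, with their constants and uniformly in $\alpha$. In particular, the least range that achieves distortion $1+\varepsilon$ exceeds $2\alpha$ by an amount of order $\alpha^{1/3}\log^{2/3}(1/\varepsilon)+\log(1/\varepsilon)$. The generalized hypergeometric class of Emery, Porcu and Bevilacqua, which contains the Wendland kernels, needs a range of order $\alpha^2/\varepsilon$. A shift in the argument of its spectral density suffices to reach the threshold.

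## 1. Introduction

Emery et al. (2025a) gathered most of the usual compactly supported kernels into a class $\mathcal H$ that indexes smoothness, support and hole effects. Two of their results relate this class to the Matérn family. Their Theorem 3 identifies native spaces up to an equivalence of norms, and their Propositions 7 and 8 recover the Matérn kernels as the range grows. Neither result controls the constants in the equivalence. We ask how small these constants can be, both inside $\mathcal H$ and among all kernels.

### 1.1 Quantities of Interest

**Range.** A kernel has range at most $R$ if it vanishes at pairs of points more than $R$ apart. The range governs the sparsity of kernel matrices.

**Distortion.** The distortion is the ratio between the best upper and lower constants in the equivalence of squared native norms. It bounds, for all sampling designs at once, the loss incurred by using one kernel in place of another.

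### 1.2 Challenges and Contribution

Norm equivalence is classical for Wendland kernels (Wendland, 2005). Comparisons of spectral densities also underlie the fixed domain theory of tapering (Furrer et al., 2006) and of Generalized Wendland kernels (Bevilacqua et al., 2019). Convergence to Matérn kernels was established by Bevilacqua et al. (2022) and, with hole effects, by Emery et al. (2025b). Closest to our question, Bevilacqua et al. (2025) compare the shortest valid ranges along two such parametric families. These works concern particular models. We know of no earlier lower bound on the distortion that covers all kernels of a given range. We prove such a bound, construct kernels that match it asymptotically, and measure the gap left by $\mathcal H$.

Our threshold has an ancestor in approximation theory. Polynomials of degree $n$ with a zero of order $\vartheta n$ at the origin can approximate nonzero functions on $[\delta,1]$ if $\delta>\vartheta^2$, but not if $\delta<\vartheta^2$ (Lorentz, 1977; Saff and Varga, 1978; von Golitschek, 1980). The value $R=2\alpha$ is a formal scaling limit of this rule, and the first inequality in Theorem 1 parallels the growth bounds of Kemperman and Lorentz (1979). The main work here lies in the matching constructions, the sharp constants and the uniformity in the parameters. We borrow two general ideas: the discretization of logarithmic potentials (Totik, 1994), and nearly equioscillating errors of Carathéodory–Fejér type (Gutknecht and Trefethen, 1982).

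### 1.3 How to Read this Paper

Table 1 summarizes the findings. Section 2 sets up the problem, Section 3 states the main results, and Section 4 gives two kernels in closed form. Consequences and concluding remarks follow in Sections 5 and 6. Appendices A and B build the near-optimal kernels, and Appendix C completes the proofs.

## 2. Background

### 2.1 Notation

- $d\ge1$ and $k\ge0$ are integers, $\nu>0$, and $\alpha=\nu+\frac d2+k>\frac12$.
- $R>0$ is a range, and $\tau=(R-2\alpha)/\alpha^{1/3}$.
- $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.
- $K\preceq K'$ means that $K'-K$ is a positive semidefinite kernel.
- *Type* means exponential type. An entire function is *real* if it is real on $\mathbb R$.

We repeatedly use the Phragmén–Lindelöf theorem (Boas, 1954, Section 6.2). If $f$ is of exponential type in the upper half-plane, $|f|\le C$ on $\mathbb R$, and $\limsup_{y\to\infty}y^{-1}\log|f(iy)|\le c$, then $|f(z)|\le Ce^{c\operatorname{Im}z}$.

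### 2.2 Matérn and Generalized Hypergeometric Kernels

Let $M$ be the hole effect Matérn correlation kernel in $\mathbb R^d$, and take its scale parameter as the unit of length. Its radial spectral density is proportional to
$$u^{2k}(1+u^2)^{-\alpha}$$
(Emery et al., 2025b, Proposition 1). The case $k=0$ is the ordinary Matérn kernel, with native space $H^\alpha(\mathbb R^d)$.

A member of $\mathcal H$ with range $R$ has spectral density proportional to
$$u^{2k}\,{}_1F_2\left(\alpha;\beta,\gamma;-\tfrac14R^2u^2\right),\qquad 2(\beta-\alpha)(\gamma-\alpha)\ge\alpha,\quad \beta+\gamma\ge3\alpha+\tfrac12. \tag{1}$$
These conditions force $\beta,\gamma>\alpha$. For $k\ge1$, the density (1) vanishes at the origin, so its native space on the whole of $\mathbb R^d$ is strictly smaller than $H^{\alpha-k}(\mathbb R^d)$. In that case Theorem 3 of Emery et al. (2025a) should be read as an equivalence with the native space of $M$, which is what its proof gives. We therefore take $M$ as the reference for every $k$.

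### 2.3 Native Spaces and Distortion

The *distortion* of a real symmetric kernel $K$ on $\mathbb R^d$ is
$$D(K)=\inf\{c_2/c_1:\ c_1,c_2>0,\ \ c_1M\preceq K\preceq c_2M\}.$$
By Aronszajn (1950), the two inequalities hold exactly when the native spaces coincide and $c_1\|f\|_K^2\le\|f\|_M^2\le c_2\|f\|_K^2$.

Let $\mathcal E_\alpha(R)$ be the space of bounded functions on $\mathbb R$ of the form $g(u)=(1+u^2)^\alpha f(u)$, where $f$ is a real even entire function of type at most $R$. Put
$$E_\alpha(R)=\inf\{\|1-g\|_\infty:\ g\in\mathcal E_\alpha(R)\}.$$

## 3. The Least Distortion at a Given Range

### 3.1 Arbitrary Kernels

**Proposition 1** (Reduction to one variable). *The infimum of $D(K)$ over all kernels of range at most $R$, stationary or not, equals*
$$D_\alpha(R):=\inf\left\{\frac{\sup g}{\inf g}:\ g\in\mathcal E_\alpha(R),\ \inf g>0\right\}=\frac{1+E_\alpha(R)}{1-E_\alpha(R)}.$$
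*Each such $g$ yields an isotropic kernel of range at most $R$ and distortion $\sup g/\inf g$, with spectral density $u^{2k}(1+u^2)^{-\alpha}g(u)$.* ∎

**Theorem 1** (Short ranges). *For $0<R\le2\alpha$, let*
$$I_-=2\alpha\operatorname{arcosh}\frac{2\alpha}R-\sqrt{4\alpha^2-R^2}.$$
*Then $e^{I_-}\le D_\alpha(R)\le44\,e^{I_-}$. Moreover, uniformly in $\alpha$,*
$$D_\alpha(R)=(4+o(1))\,e^{I_-}\qquad\text{as }\tau\to-\infty.$$ ∎

In particular, the range $2\nu+d+2k$ achieves distortion at most $44$ for every smoothness, dimension and hole effect.

**Theorem 2** (Long ranges). *For $R>2\alpha$, let*
$$y=\sqrt{1-2\alpha/R},\qquad I_+=Ry-2\alpha\operatorname{artanh}y.$$
*Then, uniformly in $\alpha$,*
$$D_\alpha(R)-1=(2+o(1))\,\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\,\frac{e^{-I_+}}{R\,y^{3/2}}\qquad\text{as }\tau\to+\infty.$$
*In particular, $D_\alpha(R)-1\sim2^{\alpha+1}R^{\alpha-1}e^{-R}/\Gamma(\alpha)$ when $\alpha$ is fixed and $R\to\infty$.* ∎

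### 3.2 The Class $\mathcal H$

**Theorem 3.** *Every member of $\mathcal H$ with range $R$ and finite distortion $D$ satisfies $D>1$ and*
$$R\ \ge\ \frac{\alpha^2}{2\log D}\,D^{-(\alpha+4)/\alpha^2}. \tag{2}$$
*Conversely, there is an absolute constant $C$ such that, for $R\ge C\alpha^2$, the hole effect Generalized Wendland kernel given by $\beta=\frac R2$, $\gamma=\frac{R+1}2$ has distortion at most $1+C\alpha^2/R$.* ∎

**Theorem 4** (Least range). *There is an absolute constant $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, let $R^*$ be the infimum of the ranges of kernels with distortion at most $1+\varepsilon$, and let $R^*_{\mathcal H}$ be the same infimum over $\mathcal H$. Then*
$$R^*-2\alpha\asymp\alpha^{1/3}\log^{2/3}\frac1\varepsilon+\log\frac1\varepsilon,\qquad R^*_{\mathcal H}\asymp\frac{\alpha^2}\varepsilon.$$ ∎

**Table 1.** The class $\mathcal H$ against the optimum.

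| Quantity | Best in $\mathcal H$ | Best among all kernels |
|---|---|---|
| $D-1$, for fixed $\alpha$ and $R\to\infty$ | order $\alpha^2/R$ | $\sim2^{\alpha+1}R^{\alpha-1}e^{-R}/\Gamma(\alpha)$ |
| Range, for fixed $D>1$ and $\alpha\to\infty$ | order $\alpha^2$ | $2\alpha+O(\alpha^{1/3})$ |
| Range, for fixed $\alpha$ and $D=1+\varepsilon\to1$ | order $1/\varepsilon$ | $\sim\log(1/\varepsilon)$ |

For example, take $d=2$, $\nu=\frac32$, $k=0$ and $D=1.01$. By (2), every member of $\mathcal H$ needs $R>310$. The leading term of Theorem 2, which is only indicative at finite $R$, gives $R\approx10.4$.

## 4. Special Cases in Closed Form

The first case amounts to a classical inequality of Duffin and Schaeffer (Boas, 1954, Section 6.2). It provides a check on the constant in Theorem 2.

**Proposition 2** (Exponential kernel on the line). *One has $D_1(R)=\coth^2(R/2)$, attained by $h\mapsto\sinh\big((R-|h|)_+\big)$.* ∎

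The second case replaces $u^2$ by $1+u^2$ in the hypergeometric function of (1).

**Proposition 3** (Shifted hypergeometric kernel). *Let $\alpha>\frac34$, $R>2\alpha$ and $\rho=2(Ry^3)^{-1/2}<1$. Then*
$$u^{2k}\,{}_1F_2\left(\alpha;\alpha+1,2\alpha;-\tfrac14R^2(1+u^2)\right)$$
*is the spectral density of a positive definite kernel with range at most $R$ and distortion at most $(1+\rho)/(1-\rho)$. This bound tends to $1$ as $\tau\to+\infty$.* ∎

This kernel thus reaches the threshold $2\alpha$ within the optimal window $\alpha^{1/3}$, although it does not have the exponential accuracy of Theorem 2.

## 5. Consequences

1. *Sparse preconditioning.* For every finite design $X$, the extreme eigenvalues of $K_X^{-1}M_X$ have ratio at most $D(K)$. Tailoring the preconditioner to the design does not improve the worst case. Indeed, suppose that every $X$ admits a matrix $K_X$ that vanishes beyond distance $R$ and satisfies $M_X\preceq K_X\preceq DM_X$. Its entries are bounded by $D$, so Tychonoff's theorem yields a single kernel with these properties. Hence $D\ge D_\alpha(R)$.

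2. *Kriging.* The error variances of any linear predictor under $K$ and under $M$ have ratio in $[c_1,c_2]$. Kriging with $K$ when $M$ is true therefore inflates the mean squared error by at most $D(K)$, for every design.

3. *High dimensions.* For $k=0$, the formula for $M$ does not involve $d$, yet bounded distortion requires a range of at least $(1-o(1))d$. At fixed $\nu$, the shortest ranges of Bevilacqua et al. (2025, Proposition 1) are of order $\sqrt d$. By Theorem 1, every kernel with such a range has distortion at least $d^{(1/2-o(1))d}$.

4. *Hole effects.* Raising $k$ by one costs exactly as much as one more unit of smoothness, or two more dimensions. Each moves the threshold by two scale units.

## 6. Concluding Remarks

The passage from compactly supported kernels to the Matérn kernel can be made exponentially fast in the range, and the range required grows linearly in $\alpha$. Neither property is available inside $\mathcal H$. Our bounds concern the whole space and the worst design, so shorter ranges may suffice for a given design. When $\tau$ stays bounded, we determine the distortion only up to constants. We have not identified its limit as $\alpha\to\infty$ with $\tau$ fixed.

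## Appendix A. A Product Construction for Short Ranges

A positive function $f$ on $(0,\infty)$ is a *complete Bernstein function* if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ in the upper half-plane. Each of the following properties is equivalent to this one (Schilling et al., 2012, Theorems 6.2, 6.10 and 7.3):

- (B.1) $f(s)=f(0+)+bs+\int_{(0,\infty)}\frac s{s+r}\,\mu(dr)$, with $b\ge0$ and a measure $\mu\ge0$.
- (B.2) $\log f(s)=c+\int_0^\infty\big(\frac r{1+r^2}-\frac1{s+r}\big)\chi(r)\,dr$, with $c$ real and $0\le\chi\le1$.
- (B.3) $1/f(s)=b+\int_{[0,\infty)}\frac{\mu(dr)}{s+r}$, with $b\ge0$ and a measure $\mu\ge0$.

Fix $\theta>0$. Put $\kappa_+=2\cosh\pi\theta$, $\kappa_-=2\sinh\pi\theta$ and $\zeta_j=j-\frac12+i\theta$. Define the quadrature error
$$\mathsf m[f]=\sum_{j\ge1}\Big(\log|f(\zeta_j)|-\int_{j-1}^j\log|f(s)|\,ds\Big).$$
It is additive over products and vanishes on constants. For real $r$, Stirling's formula gives
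$$\mathsf m[s+r]=\tfrac12\log2\pi+r\log|r|-r-\log|\Gamma(r+\tfrac12+i\theta)|.$$
By the reflection formula,
$$\mathsf m[s+r]+\mathsf m[s-r]=\log|2\cos\pi(r+i\theta)|\in[\log\kappa_-,\log\kappa_+]. \tag{3}$$

**Lemma 1.** *Every complete Bernstein function $f$ satisfies $1\le e^{2\mathsf m[f]}\le\kappa_+$. For fixed $\theta$, $\mathsf m[f]\to0$ as $f(2)/f(1)\to1$.*

*Proof.* By (B.2), $\mathsf m[f]=\int_0^\infty q\chi$, where
$$q(r)=\sum_{j\ge1}\Big(\int_{j-1}^j\frac{ds}{s+r}-\operatorname{Re}\frac1{\zeta_j+r}\Big).$$
In each summand, the integral is at least $(j-\frac12+r)^{-1}$ by convexity, and the real part is at most this number. All summands are thus nonnegative, which also justifies the interchange of sum and integral.

The choice $\chi=1$ corresponds to $f(s)=s$, so (3) with $r=0$ gives $\int q=\frac12\log\kappa_+$. This proves the bounds. Finally,
$$\log\frac{f(2)}{f(1)}=\int_0^\infty\frac{\chi(r)\,dr}{(1+r)(2+r)}.$$
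If this tends to zero, then $\chi\to0$ locally in measure, and $\int q\chi\to0$ by dominated convergence. ∎

For $0<x\le1$, put $I(x)=2\alpha\int_x^1v^{-1}\sqrt{1-v^2}\,dv$. Then $I(R/2\alpha)=I_-$.

**Lemma 2.** *There exist a real even entire function $P$ of type at most $2\alpha$ and a number $\ell\in[1,\kappa_+]$ such that $A(x)=x^{2\alpha}P(x)$ satisfies*
$$1\le A(x)e^{I(x)}\le\kappa_+\ell\quad(0<x\le1),\qquad \frac{\kappa_-^2}{\kappa_+^2}\le A(x)\le\kappa_+^2\ell\quad(x>1). \tag{4}$$
*For fixed $\theta$, one has $\ell\to1$ as $\alpha\to\infty$. If also $\alpha^{2/3}(x-1)\to\infty$, then $A(x)\ge\kappa_-^2-o(1)$.*

*Proof. Step 1: the counting function.* Let
$$n(x)=\frac\alpha\pi\int_1^x\sqrt{1-v^{-2}}\,dv.$$
In the upper half-plane $\operatorname{Re}n'>0$, so $n$ is univalent there. It maps the intervals $(1,\infty)$, $(0,1)$, $(-1,0)$ and $(-\infty,-1)$ onto $(0,\infty)$, $-i(0,\infty)$, $-\alpha-i(0,\infty)$ and $(-\infty,-\alpha)$, respectively. Its image is therefore the upper half-plane together with a vertical half-strip.

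It follows that $t=n^{-1}$ is a complete Bernstein function, with $t(0+)=1$ and $t(\zeta_j)\sim\pi j/\alpha$. Since $n(x)\asymp\alpha(x-1)^{3/2}$ on $[1,2]$,
$$t(2)=1+O(\alpha^{-2/3})\qquad(\alpha\to\infty). \tag{5}$$

*Step 2: its potential.* For $x>0$, put
$$U(x)=2\alpha\log x+2\int_0^\infty\log\Big|1-\frac{x^2}{t(s)^2}\Big|\,ds.$$
For $x<1$, set $w=\sqrt{1-x^2}$ and substitute $t(s)=\sqrt{1+r^2}$. This gives
$$U'(x)=\frac{2\alpha}x-\frac{4\alpha x}\pi\int_0^\infty\frac{r^2\,dr}{(1+r^2)(w^2+r^2)}=\frac{2\alpha}x-\frac{2\alpha x}{1+w}=\frac{2\alpha w}x.$$
The potential is the continuous boundary value of the real part of a function analytic in the first quadrant. The derivative of that function is therefore $2\alpha\sqrt{1-x^2}/x$, which is purely imaginary for $x>1$. Hence $U=U(1)-I$ on $(0,1]$, and $U=U(1)$ on $[1,\infty)$.

*Step 3: discretization.* Define
$$P(x)=e^{4\mathsf m[t]-U(1)}\prod_{j\ge1}\Big(1-\frac{x^2}{t(\zeta_j)^2}\Big)\Big(1-\frac{x^2}{t(\bar\zeta_j)^2}\Big).$$
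Comparison with the product for $\sinh$ shows that $P$ has type at most $2\alpha$. For $x>0$,
$$\log A(x)=U(x)-U(1)+2\mathsf m[t+x]+2\mathsf m[t-x].$$
Let $\ell=\sup_{x>0}e^{2\mathsf m[t+x]}$. Since $t+x$ is a complete Bernstein function, Lemma 1 and (5) give the assertions on $\ell$. For $x\le1$, the function $t-x$ is also complete Bernstein, which gives the first half of (4).

For $x>1$, put $s_x=n(x)$ and $f_x(s)=(s-s_x)/(t(s)-x)$. Representation (B.1) for $t$ gives
$$\frac1{f_x(s)}=b+\int\frac{r\,\mu(dr)}{(s+r)(s_x+r)},$$
so $f_x$ is complete Bernstein by (B.3). By (3),
$$\mathsf m[t-x]=\log|2\cos\pi(s_x+i\theta)|-\mathsf m[s+s_x]-\mathsf m[f_x].$$
Lemma 1 now gives the second half of (4).

In the last regime of the statement, $s_x\to\infty$, and (5) shows that
$$\frac{f_x(2)}{f_x(1)}=\frac{s_x-2}{s_x-1}\cdot\frac{x-t(1)}{x-t(2)}\to1.$$
Both $\mathsf m[s+s_x]$ and $\mathsf m[f_x]$ then tend to zero by Lemma 1. ∎

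## Appendix B. A Contour Integral Construction for Long Ranges

Let $R>2\alpha$. With principal branches, define
$$\Theta(z)=e^{iRz}(1-iz)^\alpha(1+iz)^{-\alpha}.$$
On the real line, $\Theta(u)=e^{i(Ru-2\alpha\arctan u)}$. Moreover,
$$\Theta(-z)=\frac1{\Theta(z)},\qquad\Theta(iy)=e^{-I_+},\qquad\frac{\Theta'(z)}{\Theta(z)}=iR\,\frac{z^2+y^2}{z^2+1}. \tag{6}$$
Let $V$ consist of the two rays that leave $iy$ at angles $\pi/6$ and $5\pi/6$, oriented from left to right. Put
$$\sigma=\frac{\sqrt\alpha}{R\sqrt y},\qquad\eta=\frac\sigma y,\qquad\varpi_\alpha=\frac{\alpha^{\alpha-1/2}e^{-\alpha}}{\Gamma(\alpha)},\qquad T=\varpi_\alpha\,\eta\,e^{-I_+}.$$
Then $\eta\le\tau^{-3/4}$ and $\varpi_\alpha\asymp1$. Also,
$$I_+=R\int_0^y\frac{y^2-v^2}{1-v^2}\,dv\in\big[\tfrac23Ry^3,\,Ry^3\big]. \tag{7}$$
In Lemmas 3 and 4, $o(1)$ refers to $\tau\to+\infty$ and is uniform in $\alpha$.

**Lemma 3.** *For $\tau\ge1$ and $z\in V$, one has $|\Theta(z)|\le2e^{-I_+}e^{-|z-iy|/(5\sigma)}$. Furthermore,*
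$$\frac1{2\pi y}\int_V\Theta(z)\,dz=(1+o(1))\,T.$$

*Proof.* Let $N=(1-y)^2/\sigma^2=4\alpha y/(1+y)^2$. Separating the cases $y\ge\frac12$ and $y\le\frac12$ gives
$$N\ge\min\{8\alpha/9,\ \eta^{-2}\}\ge4/9. \tag{8}$$
By symmetry, it suffices to bound $\Theta$ at $z=iy+\sigma ve^{i\pi/6}$ with $v>0$. There $\operatorname{Im}z^2>0$, so
$$0<\arg(z^2+1)<\arg(z^2+y^2)=\tfrac\pi6+\arg(z+iy)<\tfrac{2\pi}3.$$
By (6), the argument of $\frac d{dv}\log\Theta$ lies in $(2\pi/3,4\pi/3)$. Its real part is thus at most minus half its modulus. We also have
$$|z-i|\le1-y+\sigma v,\qquad\frac{|z+iy|}{|z+i|}\ge\frac{2y}{1+y},\qquad2yR\sigma^2=1-y^2.$$
Together these give
$$\frac d{dv}\log|\Theta|\le-\frac v{2(1+v/\sqrt N)}.$$
By (8), the right side is at most $-\frac15$ for $v\ge1$. The first claim follows.

For the second claim, take a sequence of parameters with $\tau\to\infty$. Passing to a subsequence, we may assume $\alpha\to\alpha_*\in[\frac12,\infty]$. Then $N\to\alpha_*$: this follows from $y\to1$ if $\alpha_*$ is finite, and from (8) otherwise. By (6),
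$$\frac d{dw}\log\Theta(iy+\sigma w)=-\frac w{1+iw/\sqrt N}\cdot\frac{1-i\eta w/2}{1-i\sigma w/(1+y)}.$$
The last factor tends to $1$ locally uniformly. On the two rays, $e^{I_+}\Theta(iy+\sigma w)$ therefore converges to
$$e^{i\sqrt{\alpha_*}w}\,(1+iw/\sqrt{\alpha_*})^{-\alpha_*},$$
or to $e^{-w^2/2}$ if $\alpha_*=\infty$. The integral of the limit is $2\pi\varpi_{\alpha_*}$. For finite $\alpha_*$, this is Hankel's formula for $1/\Gamma(\alpha_*)$ in the variable $\alpha_*+i\sqrt{\alpha_*}w$. Otherwise it is the Gaussian integral, with $\varpi_\infty=\lim\varpi_\alpha=(2\pi)^{-1/2}$. The first claim allows dominated convergence, which concludes the proof. ∎

**Lemma 4.** *For large $\tau$, there is $g\in\mathcal E_\alpha(R)$ such that, uniformly in $u\in\mathbb R$,*
$$1-g(u)=T\,(\cos\phi(u)+o(1)),\qquad\phi(u)=Ru-2\alpha\arctan u+2\arctan\frac uy.$$

*Proof.* Consider the Banach space of bounded continuous functions on $\operatorname{Im}z\ge0$ that are analytic in the interior. In this space we solve
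$$p(z)=-\frac T2-\frac1{2\pi i}\int_V\frac{\Theta(\zeta)-\Theta(\zeta)^2p(\zeta)}{\zeta+z}\,d\zeta. \tag{9}$$
Since $|\zeta+z|\ge y$, Lemma 3 shows that the part linear in $p$ has operator norm $O(\eta)$. Hence (9) has a unique solution for large $\tau$.

In the term without $p$, replace $(\zeta+z)^{-1}$ by $(iy+z)^{-1}$. These differ by at most $|\zeta-iy|/y^2$, so the term changes by $O(\eta^2e^{-I_+})=o(T)$. Lemma 3 then gives, uniformly in $z$,
$$p(z)=-\frac T2+\frac{yT}{y-iz}+o(T)=\frac T2\,\frac{y+iz}{y-iz}+o(T).$$
Consequently, the bounded even function
$$g_0(u)=1-\Theta(u)p(u)-\Theta(-u)p(-u)$$
has the stated expansion. It remains to show that $f=(1+u^2)^{-\alpha}g_0$ is entire of type at most $R$, since $g=\operatorname{Re}g_0$ then belongs to $\mathcal E_\alpha(R)$.

Put $Q=\Theta-\Theta^2p$ and $\mathcal C(z)=\frac1{2\pi i}\int_VQ(\zeta)(\zeta-z)^{-1}d\zeta$. By (6) and (9),
$$\Theta g_0=Q+\mathcal C+T/2\quad\text{on }\mathbb R.$$
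The right side is analytic between $\mathbb R$ and $V$. By the Plemelj jump formula, it continues above $V$ as $\mathcal C+T/2$.

This continuation is bounded in the upper half-plane. Indeed, $Q$ is analytic and $O(e^{-R\operatorname{Im}z})$ between $\mathbb R$ and a small upward translate of $V$. When $z$ is near $V$, the contour defining $\mathcal C(z)$ can therefore be moved a fixed distance away from $z$.

Finally, $f=e^{-iRz}(1-iz)^{-2\alpha}\,\Theta g_0$ on $\mathbb R$, so $f$ extends to the upper half-plane with growth $O(e^{R\operatorname{Im}z})$. Evenness extends it to the lower half-plane, and Morera's theorem makes it entire. ∎

The next lemma is an alternation principle of de la Vallée Poussin type. It holds for every $R>0$.

**Lemma 5.** *Let $g\in\mathcal E_\alpha(R)$, and let $0=u_0<u_1<\cdots$ satisfy $Ru_j/\pi-j\to\alpha-1$. Then*
$$E_\alpha(R)\ge\inf_j\,(-1)^j(1-g(u_j)).$$

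*Proof.* Suppose that $g_1\in\mathcal E_\alpha(R)$ has $\|1-g_1\|_\infty$ smaller than this infimum. The even entire function $h=(g_1-g)(1+u^2)^{-\alpha}$ then has sign $(-1)^j$ at $u_j$. Thus $h(0)\ne0$, and $h$ has zeros $\pm z_j$ with $u_{j-1}<z_j<u_j$.

Phragmén–Lindelöf, applied to $(1-iz)^{2\alpha}h(z)$, gives $|h(z)|\le C|z|^{-2\alpha}e^{R|\operatorname{Im}z|}$. Jensen's formula on the circle of radius $\pi n/R$ yields
$$2\sum_{j=1}^n\log\frac{\pi n}{Ru_j}\le2n-2\alpha\log n+O(1).$$
For large $j$, we have $Ru_j/\pi\le j+\alpha-\frac34$. By Stirling's formula, the left side is then at least $2n-(2\alpha-\frac12)\log n-O(1)$. This is a contradiction for large $n$. ∎

## Appendix C. Proofs

**Proof of Proposition 1.** Fix $c_1,c_2>0$, and consider the kernels of range at most $R$ with $c_1M\preceq K\preceq c_2M$. They are bounded by $c_2$. By the Cauchy–Schwarz inequality,
$$|K(x,z)-K(x',z)|^2\le2c_2^2\,(1-M(x,x')).$$
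They therefore form a convex set that is compact for locally uniform convergence and invariant under isometries. If this set is nonempty, average one of its members over the orthogonal group and over translations in balls of growing radius. Any limit point is a stationary isotropic member of the set.

The Fourier transform of that member, restricted to a line through the origin, is a real even entire function of type at most $R$. By Bochner's theorem, it lies between $c_1$ and $c_2$ times the transform of $M$. It is thus divisible by $u^{2k}$, and the ratio of the two transforms is some $g\in\mathcal E_\alpha(R)$ with $c_1\le g\le c_2$.

Conversely, let $g=(1+u^2)^\alpha f\in\mathcal E_\alpha(R)$ with $\inf g>0$. The function $\|\omega\|^{2k}f(\|\omega\|)$ is integrable on $\mathbb R^d$ because $\nu>0$, and it extends to an entire function on $\mathbb C^d$. We have
$$|f(z)|\le Ce^{R|\operatorname{Im}z|},\qquad\big|\operatorname{Im}\big(\textstyle\sum_j\omega_j^2\big)^{1/2}\big|\le\|\operatorname{Im}\omega\|.$$
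By the Paley–Wiener–Schwartz theorem, the associated kernel has range at most $R$. By Bochner's theorem, its distortion is $\sup g/\inf g$. Optimizing over positive multiples of $g$ gives the formula in terms of $E_\alpha(R)$. ∎

**Proof of Theorem 1.** Put $\lambda=R/(2\alpha)$ and $x=\lambda\sqrt{1+u^2}$. This identifies $\mathcal E_\alpha(R)$ with the functions $G(x)=x^{2\alpha}P(x)$ bounded on $[\lambda,\infty)$, where $P$ is real, even and entire of type at most $2\alpha$.

*Upper bounds.* Lemma 2 gives
$$D_\alpha(R)\le\kappa_+^2\,\ell\,\max\{e^{I_-},\ \kappa_+^2/\kappa_-^2\}. \tag{10}$$
This is at most $\kappa_+^5\kappa_-^{-2}e^{I_-}$. For $\sinh^2\pi\theta=\frac23$, the constant equals $12(5/3)^{5/2}<44$.

Now let $\tau\to-\infty$. Since $1-\lambda=\frac12|\tau|\alpha^{-2/3}$, we have $\alpha\to\infty$ and $I_-\ge\frac43\alpha(1-\lambda)^{3/2}\to\infty$. For fixed $\theta$, (10) gives $\limsup D_\alpha(R)e^{-I_-}\le\kappa_+^2$. Letting $\theta\to0$ yields the constant $4$.

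*First lower bound.* Normalize a competitor so that $0<G\le1$ on $[\lambda,\infty)$, with supremum $1$. Its distortion is at least $1/G(\lambda)$. For $\operatorname{Re}w\ge0$, set
$$\Phi_G(w)=P\big(\sqrt{1-w^2}\big)\,(1+w)^{2\alpha}e^{-2\alpha w}.$$
This function is analytic and of exponential type, and it grows subexponentially on the positive axis. On the imaginary axis, $|\Phi_G(iv)|=G(\sqrt{1+v^2})\le1$. By Phragmén–Lindelöf, $|\Phi_G|\le1$. At $w_0=\sqrt{1-\lambda^2}$, this reads
$$\Phi_G(w_0)=G(\lambda)e^{I_-}\le1.$$

*Sharp lower bound.* Fix $\rho\in(0,1)$, and fix $\theta$ so large that $\kappa_+<\kappa_-^2$. Take $A$ from Lemma 2 and define $\Phi_A$ as above. Write $\Phi_A=BW$, where $B$ is inner and $W$ is outer with $W(w_0)>0$. By (4), both $W$ and $1/W$ are bounded. Note that $0<B(w_0)\le1$.

Let $\Pi(\zeta)=\operatorname{Re}\frac{1+\zeta}{1-\zeta}$, which is positive in the unit disc. On the imaginary axis, $\Phi_G/W=(G/A)B$, with $G$ and $A$ evaluated at $\sqrt{1+v^2}$. Hence, on that axis,
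$$\operatorname{Re}\frac{4\rho\,\Phi_G/W}{1-\rho^2B^2}=\frac GA\,\big(\Pi(\rho B)-\Pi(-\rho B)\big)\le\frac{\Pi(\rho B)}A.$$
The left side is bounded and harmonic in the half-plane. Integrating against the harmonic measure $\omega$ at $w_0$ gives
$$4\rho\,G(\lambda)e^{I_-}\le W(w_0)\int\frac{\Pi(\rho B)}A\,d\omega. \tag{11}$$

Let $\tau\to-\infty$. Since $w_0^2\ge\frac12|\tau|\alpha^{-2/3}$, the set where $\sqrt{1+v^2}\le1+|\tau|^{1/2}\alpha^{-2/3}$ has harmonic measure $O(|\tau|^{-1/4})$. Outside this set, $A\ge\kappa_-^2-o(1)$ by Lemma 2. Together with (4) and $\log W(w_0)=\int\log A\,d\omega$, this gives
$$\kappa_-^2-o(1)\le W(w_0)\le\kappa_+^2+o(1),\qquad B(w_0)=\frac{A(\lambda)e^{I_-}}{W(w_0)}\le\frac{\kappa_+}{\kappa_-^2}+o(1).$$
The integrand in (11) is bounded in terms of $\rho$ and $\theta$ alone, and $\int\Pi(\rho B)\,d\omega=\Pi(\rho B(w_0))$. Thus, uniformly in $G$,
$$4\rho\,G(\lambda)e^{I_-}\le\frac{\kappa_+^2}{\kappa_-^2}\,\Pi\Big(\frac{\kappa_+}{\kappa_-^2}\Big)+o(1).$$
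Letting $\theta\to\infty$ and $\rho\to1$ proves that $\liminf D_\alpha(R)e^{-I_-}\ge4$. ∎

**Proof of Theorem 2.** Lemma 4 gives $E_\alpha(R)\le(1+o(1))T$. Since $R>2\alpha$, the phase $\phi$ is increasing. Moreover $\phi(0)=0$, and $\phi(u)-Ru\to-\pi(\alpha-1)$ as $u\to\infty$. Lemma 5 therefore applies with $u_j=\phi^{-1}(\pi j)$ and gives $E_\alpha(R)\ge(1-o(1))T$.

As $T\to0$, Proposition 1 yields $D_\alpha(R)-1\sim2T$, which is the stated formula. For fixed $\alpha$, we have $y=1-\alpha/R+O(R^{-2})$, so $e^{-I_+}\sim e^{\alpha-R}(2R/\alpha)^\alpha$. ∎

**Proof of Theorem 3.** *Lower bound.* Finite distortion forces the parameters $k$ and $\alpha$ in (1) to be those of $M$. The first is read from the order of the zero at $u=0$. The second is read from the asymptotic expansion of ${}_1F_2$, by which $z^\alpha{}_1F_2(\alpha;\beta,\gamma;-z)$ has a finite positive upper limit as $z\to\infty$ (Emery et al., 2025a, proof of Theorem 3).

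Write $F(z)={}_1F_2(\alpha;\beta,\gamma;-z)$. Let $X_1,X_2$ be independent standard gamma variables with shapes $\beta,\gamma$. Termwise integration gives, for $|u|<1$,
$$\mathbb E\,F(u^2X_1X_2)=(1+u^2)^{-\alpha}. \tag{12}$$
Since $|F(z^2)|\le Ce^{2|\operatorname{Im}z|}$ and $2\sqrt{X_1X_2}\le X_1+X_2$, both sides are analytic for $|\operatorname{Im}u|<1$. So (12) holds for all real $u$.

Suppose that $c_1\le(1+t)^\alpha F(R^2t/4)\le c_2$ for $t\ge0$, with $c_2/c_1=D$. Put $Y=4X_1X_2/R^2$. By (12),
$$S(t):=\mathbb E\Big(\frac{1+t}{1+tY}\Big)^\alpha\in[1/c_2,\,1/c_1].$$
For $0\le x\le\alpha$, let
$$\Lambda(x)=\log\mathbb E\,Y^{-x}=2x\log\frac R2+\log\frac{\Gamma(\beta-x)\Gamma(\gamma-x)}{\Gamma(\beta)\Gamma(\gamma)}.$$
Then $S(0)=1$ and $S(\infty)=e^{\Lambda(\alpha)}$. Also $S(1)\le e^{\Lambda(\alpha/2)}$, because $1+Y\ge2\sqrt Y$. With $L=\log D$, it follows that
$$2L\ge\Lambda(\alpha)-2\Lambda(\alpha/2),\qquad L\ge-\Lambda(\alpha/2). \tag{13}$$

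Put $\beta'=\beta-\frac\alpha2$, $\gamma'=\gamma-\frac\alpha2$ and $m=1/\beta'+1/\gamma'$. We have $\Lambda''(x)\ge(\beta-x)^{-1}+(\gamma-x)^{-1}$, and this minorant is convex. The first inequality in (13) therefore gives $2L\ge\alpha^2m/4$. Hence $L>0$ and $m\le8L/\alpha^2$.

Next, $(\log\Gamma)'(x)\ge\log x-1/x$ and $\sqrt{\beta'\gamma'}\ge2/m$. The second inequality in (13) gives
$$L\ge\alpha\log\frac{2\sqrt{\beta'\gamma'}}R-\frac{\alpha m}2\ge\alpha\log\frac{\alpha^2}{2LR}-\frac{4L}\alpha,$$
which is (2).

*Upper bound.* Assume $R\ge6(\alpha+2)$, so that $\beta=\frac R2$ and $\gamma=\frac{R+1}2$ satisfy the conditions in (1). Put
$$\Omega(v)=\frac{\Gamma(R)R^{1-R}}{2\pi}\,e^{R(1+iv)}(1+iv)^{-R}.$$
Laplace's integral for $1/\Gamma$ gives
$$\int_{\mathbb R}\Omega(v)(1+iv)^{-j}\,dv=\frac{R^j\,\Gamma(R)}{\Gamma(R+j)},\qquad j\ge-1.$$
In particular, $\int\Omega=1$ and $\int iv\,\Omega=-1/R$. Expand in powers of $u$ for $|u|<1$, use $4^n(\beta)_n(\gamma)_n=(R)_{2n}$, and continue analytically along $\mathbb R$. This yields
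$$g(u):=(1+u^2)^\alpha F(R^2u^2/4)=\int_{\mathbb R}\Omega(v)H(v)^{-\alpha}\,dv,$$
where $H(v)=1-p+p(1+iv)^{-2}$ and $p=u^2/(1+u^2)$.

Since $\operatorname{Re}[(1+iv)H(v)]\ge(1+v^2)^{-1}$, we have $|H|\ge(1+v^2)^{-3/2}$. Also $|H'|\le2$ and $|H''|\le6$. Taylor's formula gives
$$|H(v)^{-\alpha}-1-2i\alpha pv|\le C\alpha^2v^2(1+v^2)^{3(\alpha+2)/2}.$$
By Stirling's formula, $|\Omega(v)|\le C\sqrt R\,(1+v^2)^{-R/2}$. Therefore
$$|g(u)-1|\le\frac{2\alpha}R+C\alpha^2\sqrt R\int_{\mathbb R}v^2(1+v^2)^{-R/4}\,dv\le\frac{C'\alpha^2}R,$$
with absolute constants. The claim follows from Proposition 1. ∎

**Proof of Theorem 4.** The estimate of $R^*_{\mathcal H}$ follows from Theorem 3. For $R>2\alpha$, put
$$X=Ry^3=(R-2\alpha)^{3/2}R^{-1/2}\asymp\min\{\tau^{3/2},\ R-2\alpha\}. \tag{14}$$
This tends to infinity with $\tau$, uniformly in $\alpha$. We have $\eta^{-2}=XR/\alpha$ and $2\le R/\alpha\le C(1+X)$, so $\log(1/\eta)=O(\log X)$.

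By Theorem 2 and (7), there is an absolute $\tau_0$ such that
$$-\log(D_\alpha(R)-1)\asymp X\qquad(\tau\ge\tau_0).$$
Since $D_\alpha$ is nonincreasing, $D_\alpha(R)-1$ exceeds a positive absolute constant for $\tau\le\tau_0$. Take $\varepsilon_0$ below that constant, and solve $X\asymp\log(1/\varepsilon)$ for $R-2\alpha$ using (14). ∎

**Proof of Proposition 2.** The Fourier transform of the stated kernel is $2(\cosh R-\cos Ru)/(1+u^2)$. It corresponds to $g(u)=1-\cos(Ru)/\cosh R$. Lemma 5 with $u_j=\pi j/R$ shows that $E_1(R)=1/\cosh R$. ∎

**Proof of Proposition 3.** Let $\mu=2\alpha-1>\frac12$. Termwise integration shows that the stated density corresponds, up to a positive factor, to
$$g(u)=\int_0^{R\sqrt{1+u^2}}J_\mu(x)\,dx.$$
Write $J_\mu+iY_\mu=me^{i\vartheta}$ for the Bessel functions, so that $\vartheta'=2/(\pi xm^2)$. By Watson (1944, Section 13.74), $xm^2$ is decreasing, and $m^2\le\frac2\pi(x^2-\mu^2)^{-1/2}$ for $x>\mu$. Hence $xm^3$ decreases to zero.

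Now $J_\mu\,dx=\frac\pi2xm^3\,d(\sin\vartheta)$ and $\int_0^\infty J_\mu=1$. An integration by parts gives
$$|1-g(u)|\le\pi R\,m(R)^3\le\sqrt{8/\pi}\;R\,(R^2-\mu^2)^{-3/4}\le\rho,$$
because $R^2-\mu^2\ge R^2y^2$. Proposition 1 and (14) conclude the proof. ∎
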